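# Equipartitions of Points and Planes in $R^3$ in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $n$ points in $R^3$ can be split into eight equal parts, up to rounding, by three planes. The best previous algorithm for finding the planes takes about $n^{7/3}$ time. We give a deterministic real-RAM algorithm that takes $O(n\log n)$ time and makes two of the planes parallel to a prescribed line. If the normal of one plane is prescribed instead, the time is $O(n\log^2 n)$. As an application, any $n$ planes in general position in $R^3$ can be equipartitioned by three planes, in $O(n\log n)$ time. This answers a question of Langerman and Steiger.

## 1 Introduction

Given a set $P$ of $n$ points in $R^3$, we want three planes whose eight octants share $P$ equally. An *equipartition* of $P$ consists of three oriented planes with at most $n/8$ points in each open octant, together with an assignment of every point to a closed octant containing it, such that each octant receives $\lfloor n/8\rfloor$ or $\lceil n/8\rceil$ points.

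There is a similar notion for a set $H$ of $n$ planes. Take three further planes meeting in a single point $C$, and call their lines of intersection the *axes*. Suppose every plane of $H$ crosses every axis at one point, different from $C$. The three half-axes that a plane crosses put it in one of eight classes, and the plane avoids the opposite octant. We have an *$\alpha$-partition* of $H$ if every class has at least $\alpha$ members.

In two dimensions both problems take linear time. Megiddo [10] showed this for points. Langerman and Steiger [8] showed it for lines, based their method for optimizing in arrangements on it, and asked whether planes in $R^3$ can be equipartitioned.

For points in $R^3$, existence follows from a theorem of Hadwiger [7], which also allows the normal of one plane to be prescribed. Yao, Dobkin, Edelsbrunner and Paterson [13] computed such a partition in about $n^6$ time. Aronov, Basit, Ramesh, Tasinato and Wagner [1] reduced this to $n^{7/3}$, up to logarithmic factors. They trace the intersection of two median levels in the dual arrangement, so their running time depends on bounds for $k$-sets. They also proved, by equivariant topology, that one may prescribe the direction of an axis instead of a normal.

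We never construct a level. Once two planes have cut $P$ into quarters, we allow the third plane to be *twisted*: it has one extra parameter, as in the last step of the Yao–Yao partition [12]. This gives two tools.

**Twist:** Exactly one twisted plane passes through the medians of all four quarters, and it can be found in $O(n)$ time. The sign of its twist is reversed when the first two planes make a quarter turn, so binary search can locate a sign change.

**Flattening:** If the sign changes when one point of one quarter is exchanged, an ordinary plane bisecting all four quarters can be found in $O(n\log n)$ time.

Our results follow. All algorithms are deterministic and run on a real RAM.

**Theorem 1.** *For any $n$ points in $R^3$, an equipartition with two planes parallel to a given line can be found in time $O(n\log n)$.*

**Theorem 2.** *For any $n$ points in $R^3$, an equipartition with one plane orthogonal to a given line can be found in time $O(n\log^2 n)$.*

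**Theorem 3.** *Let $H$ be a set of $n$ planes in $R^3$, any three meeting in exactly one point and no four having a common point. Then $H$ has an $\lfloor n/8\rfloor$-partition, and one can be found in time $O(n\log n)$.*

The existence statement in Theorem 3 can also be obtained by dualizing the topological theorem of [1]. Our proof does not use that theorem, and the main contribution is the running times.

Section 2 gives applications of Theorem 1, including Theorem 3. Section 3 builds the two tools, and Section 4 proves Theorems 1 and 2.

## 2 Some Applications

**1. Strict equipartitions:** For points in general position the three planes can be made to miss $P$.

**Lemma 1.** *Let $n\ge8$, with no four points of $P$ coplanar and no three on a vertical plane. In time $O(n\log n)$ we can find three planes that miss $P$, meet in a single point, and leave at least $\lfloor n/8\rfloor$ points in each open octant. Two of them are vertical.*

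*Proof.* Apply Theorem 1 with a vertical line. Each of the two vertical planes contains at most two points, with distinct projections. The third plane contains at most three points, which are affinely independent. So we can add a small affine function to each equation, keeping the first two planes vertical, and move every point strictly into its assigned octant. All eight open octants are then nonempty, so the three normals are independent. □

**2. Equipartitions of planes:** We use duality, as [8] does for lines.

*Proof of Theorem 3.* Assume $n\ge8$, since otherwise any generic choice works. Choose a vertical direction parallel to no plane of $H$. Write the $i$-th plane as
$$h_i(X)=\alpha_iX_1+\beta_iX_2+\gamma_i-X_3=0.$$
The points $(\alpha_i,\beta_i,\gamma_i)$ satisfy the hypotheses of Lemma 1. The three planes it returns have equations
$$v_1\alpha+v_2\beta-v_3=0,\qquad w_1\alpha+w_2\beta-w_3=0,\qquad C_1\alpha+C_2\beta+\gamma-C_3=0.$$
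At the $i$-th point, the left sides equal $\nabla h_i\cdot v$, $\nabla h_i\cdot w$ and $h_i(C)$.

Take axes through $C$ in the independent directions $v$, $w$ and $e=(0,0,-1)$. Plane $i$ meets the axis $C+\lambda d$ at $\lambda=-h_i(C)/(\nabla h_i\cdot d)$, and $\nabla h_i\cdot e=1$. Hence the eight classes of planes correspond bijectively to the eight octants of dual points. □

Three sidedness tests therefore discard $\lfloor n/8\rfloor$ planes, which extends the pruning step of [8] to $R^3$.

The analogue of Theorem 3 in $R^d$ fails for $d\ge5$, by the moment curve argument of Avis [2]. Take the hyperplanes $t^d+X_dt^{d-1}+\dots+X_1=0$ for $n\ge2^d$ values of $t$. As $t$ increases, the class changes at most $d+d(d-1)$ times. So at most $d^2+1<2^d$ classes occur. We do not settle $d=4$.

**3. Octant trees:** Eight-partitions were studied in [13] for range searching. A plane misses at least one open octant, so recursive partitioning gives a linear-size structure that answers halfspace counting queries in $O(n^{\log_87})$ time. For points as in Lemma 1, this tree can now be built in $O(n\log^2n)$ time. Later structures have faster queries.

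## 3 Twisted planes

### 3.1 Definite systems

A *system of order $j$* consists of nonempty finite sets $V_1,\dots,V_j$ of items and ranks $1\le\rho_i\le|V_i|$. Each item $p$ has a vector $w_p\in R^j$ and a height $z_p$. Its *residual* at $g\in R^j$ is $z_p-w_p\cdot g$. Let $F_i(g)$ be the $\rho_i$-th smallest residual in $V_i$. A *solution* is a zero of $F=(F_1,\dots,F_j)$. When ranks are not specified, the sets have odd size and we use medians.

The system is *definite* if for every $g\ne0$ there is an $i$ such that $w_p\cdot g$ is positive throughout $V_i$ or negative throughout $V_i$. Deleting items preserves this property.

The next lemma is a form of the ham-sandwich theorem for well-separated sets; see [3, 11] for existence and [4, 10, 11] for algorithms. We include a proof because we also need a parametric version.

**Lemma 2.** *A definite system has a unique solution, which depends continuously on the vectors and heights. For fixed $j$ and $m$ items, it can be found in time $O(m)$.*

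*Proof.* By compactness there is $\kappa>0$ such that, for each $g\neq0$, the numbers $w_p\cdot g$ have one sign and absolute value at least $\kappa|g|$ on some $V_i$. Therefore
$$|F(g)-F(g')|\ge\kappa|g-g'|.$$
So $F$ is injective with closed image, and by invariance of domain it is a homeomorphism of $R^j$. The same inequality holds with $\kappa/2$ for all nearby data, which gives continuity.

For the algorithm we induct on the number $\ell$ of sets with more than one item. If $\ell=0$, we solve $j$ linear equations. Otherwise let $V_1$ be the largest set, and put $g_\lambda=F^{-1}(\lambda,0,\dots,0)$. A difference $g_{\lambda'}-g_\lambda$ can have constant strict sign only on $V_1$. Hence the residual of each $p\in V_1$ increases strictly from $-\infty$ to $\infty$ with $\lambda$, and vanishes at a single value $\lambda_p$.

The point $g_{\lambda_p}$ solves the system in which $V_1$ is replaced by $\{p\}$, so by induction it can be found in linear time. The signs of the residuals of $V_1$ at this point give the sign of $\lambda_p$. They also compare $\lambda_p$ with every other $\lambda_{p'}$.

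A set of the form $\{p:\lambda<\lambda_p<\lambda'\}$ is cut out by at most two halfspaces in the space of pairs $(w_p,z_p)$. In linear time [9] we find a constant-size net $N\subseteq V_1$ meeting every such set with more than $|V_1|/2$ items. Compute $g_{\lambda_p}$ for all $p\in N$.

If some $\lambda_p=0$, replace $V_1$ by $\{p\}$. Otherwise delete every $p'$ with $\lambda_{p'}\le\lambda_p<0$ or $\lambda_{p'}\ge\lambda_p>0$ for some $p\in N$. The deleted items have residuals of known sign at the solution, and we lower $\rho_1$ by the number of negative ones. At most half of $V_1$ remains, and the solution is unchanged. Each such round takes linear time and removes a constant fraction of all items, so the total is $O(m)$. □

A *search* maintains an open interval $J$. A *test* at $t\in J$ either ends the search or replaces $J$ by one component of $J\setminus\{t\}$. We use Cole's parametric sorting [5] in the following form: given $m$ affine functions of $t$, after $O(\log m)$ tests and $O(m\log m)$ further time, either the search has ended or the order of the functions is constant on $J$.

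**Lemma 3.** *Consider a definite system of order at most two with $m$ items, whose heights are affine in $t$ and whose sets are not all singletons. With $O(\log m)$ tests and $O(m\log m)$ further time, we can either end the search or delete at least half of the largest set, preserving the solution for every $t\in J$.*

*Proof.* We carry out one round of Lemma 2 for all $t\in J$ together. Treating the coefficient of $t$ as an extra coordinate gives a single net $N$ for all $t$.

Let $p\in N$ and suppose the order is two. The residual of $p$ vanishes on a line $g^0(t)+\mu h$, where $g^0$ is affine and $w_p\cdot h=0$. By definiteness $h$ has constant strict sign on $V_2$. Each residual in $V_2$ thus vanishes at a value of $\mu$ that is affine in $t$, and $g_{\lambda_p}$ is given by an order statistic of these values. After parametric sorting, $g_{\lambda_p}$ is affine on $J$. For order one it is affine from the start.

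Now sort the residuals of $V_1$ at $g_{\lambda_p}$ together with the zero function. Their signs become constant on $J$, and these signs determine the round. □

### 3.2 The twist

Until Section 4.3 we assume that $n=8k+7$ with $k\ge1$, and that no four points of $P$ are coplanar. Put $q=2k+1$, so that $n=4q+3$. Our goal is to leave at most $k$ points in each open octant.

A *cross* is an affine coordinate system $K=(x,y,z)$ on $R^3$. Its *planes* are $x=0$ and $y=0$. For $\sigma,\tau\in\{-1,+1\}$, *side $\sigma$* is the halfspace $\sigma x>0$, and $Q_{\sigma\tau}$ is the set of points of $P$ in the open quadrant $\sigma x>0$, $\tau y>0$. The cross is *balanced* if all four sets have at most $q$ points, and *full* if all have exactly $q$.

A *twisted plane* is given by
$$z=c+ax+b_\sigma y\quad\text{on side }\sigma .$$
Its *slopes* are $b_-$ and $b_+$, and its *twist* is $b_+-b_-$. If the twist is zero it is an ordinary plane, and we call it *flat*.

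**Lemma 4.** *Let $ss'\ge0$, and on quadrant $(\sigma,\tau)$ define*
$$g=c+(a+s'\tau)x+(b+s\sigma)y.$$
*(i) On some closed quadrant, $g\ge c$.*

*(ii) Unless all five coefficients vanish, $g$ has constant strict sign on some open quadrant.*

*Proof.* Take $\operatorname{sgn}0=1$. Since $ss'\ge0$, the map
$$\sigma\mapsto\operatorname{sgn}\big(a+s'\operatorname{sgn}(b+s\sigma)\big)$$
is nondecreasing on $\{-1,1\}$, so it has a fixed point $\sigma$. Put $\tau=\operatorname{sgn}(b+s\sigma)$. Both linear terms of $g$ are nonnegative on quadrant $(\sigma,\tau)$, which proves (i).

For (ii), negate $g$ if necessary so that $c\ge0$. Then $g$ is positive inside the quadrant given by (i), unless $c=a+s'\tau=b+s\sigma=0$. In that case $g=2\sigma\tau(s'|x|+s|y|)$ on the opposite quadrant. This has constant strict sign unless $s=s'=0$, and then all coefficients vanish. □

**Lemma 5.** *A full cross has a unique twisted plane whose median residual is zero on each $Q_{\sigma\tau}$. It can be found in time $O(n)$, and its twist is nonzero. Call the sign of this twist the sign of the cross. The sign is constant along any continuous path of full crosses, and the crosses $(x,y,z)$ and $(y,-x,z)$ have opposite signs.*

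*Proof.* Give a point of $Q_{\sigma\tau}$ the vector $(1,x,y,\sigma y)$ and the height $z$. By Lemma 4 with $s'=0$ this system is definite, so Lemma 2 applies. A flat solution would contain four points of $P$, so the twist is nonzero. Along a path of full crosses the four sets are constant, and so the twist is continuous.

The twisted planes of $(x,y,z)$ and $(y,-x,z)$ have the forms
$$z=A(x,y)+s\sigma y\qquad\text{and}\qquad z=A'(x,y)-s'\tau x,$$
where $A,A'$ are affine and the twists are $2s,2s'$. Both have median residual zero on the same four sets, so their difference has constant strict sign on no quadrant. Since $s\ne0$, Lemma 4(ii) forces $ss'<0$. □

### 3.3 Flattening

Suppose a continuous path of balanced crosses passes through a cross $K$ with $4q-1$ points in its open quadrants, and is full just before and just after $K$. We call $K$ an *exchange*. One of its four sets, $Q$, has $2k$ points. This set is $Q\cup\{p'\}$ before $K$ and $Q\cup\{p''\}$ after $K$, with $p',p''$ in the closed quadrant. The other three sets do not change. By reflecting coordinates, assume in this subsection that $Q=Q_{++}$.

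The system of Lemma 5 is still definite at $K$ when $p'$ or $p''$ is added to $Q$. To see this, consider a nonzero function $c+ax+b_\sigma y$.

- If $c\ne0$, apply Lemma 4(i) to the function or its negative.
- If $c=0$ and $(a,b_-)\ne0$, it has constant strict sign on $Q_{-+}$ or $Q_{--}$, since a line through the origin cannot meet two adjacent open quadrants.
- Otherwise it equals $b_+y$ on side $+$, and has constant strict sign on $Q_{+-}$.

So the twisted planes before and after $K$ have limits $G'$ and $G''$ at $K$. Each limit passes through four points, so its twist is nonzero.

For each $c$ there is exactly one twisted plane $G_c$ with constant term $c$ and median residual zero on the three unchanged sets. Indeed, $(a,b_-)$ solves the definite system $A(c)$ on $Q_{-+},Q_{--}$ with vectors $(x,y)$ and heights $z-c$, and then $Q_{+-}$ determines $b_+$. Write $G'=G_{c'}$ and $G''=G_{c''}$. Call $G_c$ *intermediate* if $c$ lies in the closed interval between $c'$ and $c''$.

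**Lemma 6.** *(i) An intermediate twisted plane has at most $k$ points of each $Q_{\sigma\tau}$ strictly on either side. It has at least $k+1$ points of $Q\cup\{p',p''\}$ on or above it, and at least $k+1$ on or below it.*

*(ii) Let $f$ be the twist, or the slope on the side of $Q$. Given two intermediate twisted planes at which $f$ has opposite signs, we can find an intermediate one with $f=0$ in time $O(n\log n)$.*

*Proof.* (i) If $c_1<c_2$, Lemma 4(i) shows that $G_{c_2}$ lies strictly above $G_{c_1}$ on some closed quadrant. The three unchanged medians force this to be the quadrant of $Q$. Say $c'\le c\le c''$. Then $k+1$ points of $Q\cup\{p'\}$ lie on or below $G_c$, and $k+1$ points of $Q\cup\{p''\}$ lie on or above it. As $|Q|=2k$, the claim follows.

(ii) Suppose first that $f$ is the twist. Let $(\bar a,\bar b)$ solve the definite system $B(c)$ on $Q_{--},Q_{+-}$ with vectors $(x,y)$ and heights $z-c$. The function $(a-\bar a)x+(b_\sigma-\bar b)y$ cannot have constant strict sign on $Q_{\sigma-}$. Hence, counting zero as a sign,
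$$\operatorname{sgn}(b_+-\bar b)=\operatorname{sgn}(a-\bar a)=-\operatorname{sgn}(b_--\bar b).$$
So $f$ has the sign of $a-\bar a$. If $f=b_+$, let $B(c)$ be the system on $Q_{+-}$ alone with vector $x$ and heights $z-c$. The same argument with $\bar b=0$ gives the same conclusion.

We search for a zero of the continuous function $a(c)-\bar a(c)$, keeping opposite signs at the ends of $J$. The systems $A$ and $B$ keep separate copies of their items. If $m$ items remain in total, a test takes $O(m)$ time by Lemma 2.

Apply Lemma 3 to the system containing the largest of the at most four sets. This takes $O(m\log m)$ time, including tests, and removes at least $m/8$ items. When only singletons remain, $a-\bar a$ is affine on $J$ and we solve for its zero. The costs sum to $O(n\log n)$. □

By part (i), a flat intermediate plane and the two planes of $K$ achieve our goal.

## 4 Rotating the cross

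The searches in this section have the following form. Some binary property of a parameter $t$ is constant between finitely many critical values, and differs near the two ends of $J$. A test evaluates it at $t^-$ and $t^+$, just before and just after $t$. If the answers differ, the search ends. Otherwise we keep the part of $J$ whose ends differ. Thus the search must end before $J$ is free of critical values.

Every number we compute is a rational function of bounded degree in a bounded number of input coordinates. So infinitesimal displacements can be handled symbolically at constant cost per operation.

We assume for now that the points have distinct $x$-coordinates, and translate so that the median one is $0$. The two sides then have $2q+1$ points each. The system on these two sets with vectors $(1,x)$ is definite. Hence any affine function can be given median zero on both sides by subtracting a unique $c+ax$, in linear time. We call this *centering* the function with respect to $x$.

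### 4.1 A prescribed axis

Let the given line be the $z$-axis, and assume that no three points lie on a vertical plane. Center $y$ with respect to $x$. Then $K_0=(x,y,z)$ is full.

For $0\le t\le1$, let $x_t$ be $(1-t)x+ty$ minus its median on $P$. When $x_t$ vanishes at only one point of $P$, let $y_t$ be $(1-t)y-tx$ centered with respect to $x_t$. Then $K_t=(x_t,y_t,z)$ is full. The plane $y=0$ contains two points and has at most $2q+1$ on either side, so $x_1=y$. We define $K_{1^+}=(y,-x,z)$.

**Algorithm Axis($P$)**

1. Find $t\in(0,1]$ such that $K_{t^-}$ and $K_{t^+}$ have opposite signs.
2. Keeping the plane $x_t=0$ fixed, move the second plane to find an exchange at which the sign changes.
3. Find a flat intermediate plane, and return it with the two planes of the exchange.

*Step 1.* By Lemma 5, $K_0$ and $K_{1^+}$ have opposite signs. If $K_{1^-}$ has the sign of $K_0$, take $t=1$. Otherwise search in $(0,1)$, sorting the $n$ functions $(1-t)x_p+ty_p$ parametrically. Where their order is constant, $K_t$ is a continuous path of full crosses and has constant sign. So the search ends after $O(\log n)$ tests, each taking $O(n)$ time.

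*Step 2.* Write $X=x_t$. Since the sign changes at $t$, the plane $X=0$ contains two points. One side of it contains a set $R$ of $2q+1$ points, and the other a set $L$ of $2q$ points.

Let $Y'$ and $Y''$ be the limits of the second coordinate at $t^-$ and $t^+$, with $Y''=-x$ if $t=1$. The limits exist because the centering system stays definite when a point of one side reaches $X=0$. The functions $Y'$ and $Y''$ differ by an affine function of $X$. Each has median zero on $R$, and each has at most $q$ points of $L$ strictly on either side.

Let $Y_s$ be $Y'-sX$ minus its median on $R$. Then $Y'=Y_0$, and $Y''=Y_{s''}$ for some $s''$. The difference of two members of this family is affine in $X$ and has no constant strict sign on $R$. Its zero therefore lies on the side of $R$, so it has constant sign on $L$. Consequently the values of $Y_s$ on $L$ all move monotonically in the same direction as $s$ grows.

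It follows that $(X,Y_s,z)$ is balanced for every $s$ between $0$ and $s''$. It is full whenever $Y_s$ vanishes at only one point of $P$, because then only three points lie on its planes. We have thus joined $K_{t^-}$ to $K_{t^+}$ by a continuous path of balanced crosses, all but finitely many of them full.

Check for a sign change at the two ends of this path. If there is none, search in $s$ by parametrically sorting the functions $Y'(p)-sX(p)$. In $O(n\log n)$ time we obtain a cross at which the sign changes. It is not full, and at most four points lie on its two vertical planes. So it is an exchange.

*Step 3.* The twists of $G'$ and $G''$ have opposite signs, and Lemma 6 finishes in $O(n\log n)$ time.

### 4.2 A prescribed normal

Let the given line be the $x$-axis. The plane $x=0$ now stays fixed. Each side has $4k+3$ points, and we ignore the point on the plane. No quarter turn is available, so we need another way to find twists of both signs.

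**Lemma 7.** *Let $(x,Y,Z)$ be a full cross with its twisted plane, or an exchange with an intermediate twisted plane. Suppose this twisted plane is not flat, and let its slopes be $b_\pm$. Let $E=Z-tY-a'x-c'$ have median zero on both sides. Then there is a side $\sigma$ with $b_\sigma\ne t$ and the following property. If both quadrants of that side have $q$ points, then on that side some open octant of $(x,Y,E)$ with $\operatorname{sgn}(YE)=\operatorname{sgn}(b_\sigma-t)$ has more than $k$ points.*

*Proof.* Let $r=Z-c-ax-b_\sigma Y$ be the residual. Then
$$E-r=D(x)+(b_\sigma-t)Y,\qquad D(x)=c-c'+(a-a')x.$$
If $D\not\equiv0$, choose a side $\sigma$ and a sign $\eta$ with $\eta D>0$ on that side. There are $2k+2$ points on that side with $\eta r\ge0$; for an exchange this uses Lemma 6(i). If $b_\sigma=t$, all of them would have $\eta E>0$, contradicting the median of $E$. So $b_\sigma\ne t$. If $D\equiv0$, take $\eta=1$ and any side with $b_\sigma\ne t$.

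In the quadrant of side $\sigma$ where $\eta(b_\sigma-t)Y>0$, the $k+1$ points with $\eta r\ge0$ all have $\eta E>0$. □

Replace $y$ by $y+\delta z$ for a small $\delta>0$ and center it, so that $K=(x,y,z)$ is full. Replacing $x$ by $-x$ if necessary, assume its slopes satisfy $b_-<b_+$.

For real $t$, let $e_t$ be $z-ty$ centered with respect to $x$. The crosses $(x,e_t,y)$ form a continuous path of balanced crosses. They are full except at finitely many critical values, where $e_t$ vanishes at three points and we have an exchange.

To a noncritical $t$ we attach three pairs, each written in the order $(-,+)$.

- The pair $u=(b_--t,\;b_+-t)$. It satisfies $u_-<u_+$.
- The pair $v$ of slopes of the twisted plane of $(x,e_t,y)$.
- The pair $S$, where $S_\sigma$ is the sign of $ye_t$ on an open octant of side $\sigma$ that has more than $k$ points.

The sign $S_\sigma$ is well defined. The four octants of a side hold at least $4k+1$ points, and two adjacent ones hold at most $2k+1$. Apply Lemma 7 to $K$ with $E=e_t$, and to $(x,e_t,y)$ with $E=y$. This gives
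$$S_\sigma=\operatorname{sgn}u_\sigma\ \text{ for some }\sigma,\qquad S_\sigma=\operatorname{sgn}v_\sigma\ \text{ for some }\sigma. \tag{1}$$

Write $u>0$ if both entries are positive, and similarly for $u<0$ and for $v$. By (1), if $S=(+,-)$ then $u>0$ or $u<0$. Likewise, if $S=(-,+)$ and $v_+<v_-$, then $v>0$ or $v<0$.

Call $t$ *early* if $v_+<v_-$ and one of the following holds:

- $S=(+,+)$;
- $S=(+,-)$ and $u>0$;
- $S=(-,+)$ and $v>0$.

Between critical values, $S$ and the sign of the twist are constant, while $u$ and $v$ are continuous. So being early is constant there.

As $t\to\infty$ we have $e_t/t\to-y$. Hence $S=(-,-)$, and $t$ is not early.

As $t\to-\infty$ we have $e_t/|t|\to y$. Hence $S=(+,+)$, and by Lemma 5 the twisted plane of $(x,e_t,z)$ has slopes $\beta_-<\beta_+$. Substituting $z=e_t+ty+(\text{an affine function of }x)$ gives $v_\sigma=(1-\beta_\sigma)/|t|$. So $v_+<v_-$, and $t$ is early.

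We search for a change in this property. Apply Lemma 3 repeatedly to the system that centers $z-ty$, until $e_t$ is affine in $t$ on $J$. Then parametrically sort the values of $e_t$ together with zero, which would leave no critical value in $J$. The search therefore ends within $O(\log^2n)$ tests, each taking $O(n)$ time.

We obtain a critical $t$ with one early neighbor $t^\pm$ and one that is not early. If the twist changes sign at $t$, Lemma 6 finishes. So assume $v_+<v_-$ at both neighbors. Let $S'$ be the value of $S$ at the early neighbor and $S''$ its value at the other. Let $\sigma_0$ be the side of the exchange. Nothing changes on the opposite side, so $S'_{-\sigma_0}=S''_{-\sigma_0}$.

*Neither $S'$ nor $S''$ equals $(+,-)$.* Lemma 7 applies to $K$ and $e_t$ at the critical value itself, and the octant it provides keeps its points at both neighbors. So for some $\sigma$ we have $S'_\sigma=S''_\sigma=\operatorname{sgn}u_\sigma(t)\ne0$.

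- If $S'=(+,-)$, then $u(t)\ge0$, which forces $\sigma=-$. Then $u(t)>0$ and $S''_-=+$, so both neighbors are early.
- If $S''=(+,-)$, then $u(t)\le0$, which forces $\sigma=+$. Then $u(t)<0$ and $S'_+=-$, so neither neighbor is early.

Both cases are contradictions. Therefore
$$S'\in\{(+,+),(-,+)\},\qquad S''\in\{(-,+),(-,-)\}.$$
In particular, the common value of $S_{-\sigma_0}$ is $-\sigma_0$.

*The slope $v_{\sigma_0}$ changes sign at $t$.* If $S'=(-,+)$, then $v>0$ at the early neighbor. If $S'=(+,+)$, then $\sigma_0=-$, and by (1) the larger slope $v_-$ is positive there. Similarly, if $S''=(-,+)$, then $v<0$ at the other neighbor. If $S''=(-,-)$, then $\sigma_0=+$, and the smaller slope $v_+$ is negative there.

So either $G'$ or $G''$ has $v_{\sigma_0}=0$, or Lemma 6 finds an intermediate twisted plane with $v_{\sigma_0}=0$. If it is flat we are done. Otherwise apply Lemma 7 to it with $E=y$. The side obtained must be $-\sigma_0$, so $\operatorname{sgn}v_{-\sigma_0}=-\sigma_0$. This means $v_+>v_-$, so its twist is opposite to that of $G'$. A second use of Lemma 6 gives a flat intermediate plane. The total time is $O(n\log^2n)$.

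### 4.3 Arbitrary input

Let $P$ now be any set of $n$ points. Take 64 copies of each point and add seven more points. This gives $8k+7$ points, with $k=8n$.

Following [6], displace the $i$-th point by $\varepsilon(i,i^2,i^3)$. For small $\varepsilon>0$ all our general position assumptions hold, because the relevant determinants are polynomials in $\varepsilon$ with Vandermonde leading coefficients. Run the algorithm of Section 4.1 or 4.2 with $\varepsilon$ symbolic. Each open octant contains at most $8n$ points, and at most $2+2+3$ or $1+3+3$ points lie on the planes.

Normalize the three equations and let $\varepsilon\to0$. Each plane contains one of the points, so it tends to a plane, and the prescribed direction is preserved.

For a set $T$ of octants, let $n_T$ count the points of $P$ that lie in no closed octant outside $T$. A copy of such a point lies on one of the perturbed planes or in an open octant of $T$. Hence
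$$64\,n_T\le8n|T|+7,$$
and by integrality $n_T\le n|T|/8$.

For $|T|=1$ this bounds the open octants. For general $T$ it is Hall's condition for assigning the points fractionally to closed octants containing them, with $n/8$ in each. By integrality of flows, there is an integral assignment giving each octant $\lfloor n/8\rfloor$ or $\lceil n/8\rceil$ points. The points have only 27 possible sign patterns, so the flow network has constant size and this step takes $O(n)$ time. Theorems 1 and 2 follow. □

## References

1. B. Aronov, A. Basit, I. Ramesh, G. Tasinato, and U. Wagner. Eight-partitioning points in 3D, and efficiently too. In *Proc. 40th Sympos. Comput. Geom.*, 2024. Full version: arXiv:2403.02627.
2. D. Avis. Non-partitionable point sets. *Inform. Process. Lett.*, 19:125–129, 1984.
3. I. Bárány, A. Hubard, and J. Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete Comput. Geom.*, 39:67–75, 2008.
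4. S. Bereg. Computing generalized ham-sandwich cuts. *Inform. Process. Lett.*, 112:532–534, 2012.
5. R. Cole. Slowing down sorting networks to obtain faster sorting algorithms. *J. ACM*, 34:200–208, 1987.
6. I. Z. Emiris and J. F. Canny. A general approach to removing degeneracies. *SIAM J. Comput.*, 24:650–664, 1995.
7. H. Hadwiger. Simultane Vierteilung zweier Körper. *Arch. Math.*, 17:274–278, 1966.
8. S. Langerman and W. Steiger. Optimization in arrangements. In *Proc. 20th Sympos. Theoret. Aspects Comput. Sci.*, pages 50–61, 2003.
9. J. Matoušek. Approximations and optimal geometric divide-and-conquer. *J. Comput. Syst. Sci.*, 50:203–208, 1995.
10. N. Megiddo. Partitioning with two lines in the plane. *J. Algorithms*, 6:430–433, 1985.
11. W. Steiger and J. Zhao. Generalized ham-sandwich cuts. *Discrete Comput. Geom.*, 44:535–545, 2010.
12. A. C. Yao and F. F. Yao. A general approach to $d$-dimensional geometric queries. In *Proc. 17th ACM Sympos. Theory Comput.*, pages 163–168, 1985.
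13. F. F. Yao, D. P. Dobkin, H. Edelsbrunner, and M. S. Paterson. Partitioning space for range queries. *SIAM J. Comput.*, 18:371–384, 1989.
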